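# A Short Proof of the Depth Dichotomies for Datalog over Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Koutris and Roy proved dichotomies for the provenance polynomials of two classes of Datalog programs: basic chain programs over absorptive semirings, and monadic linear connected programs over absorptive $\otimes$-idempotent semirings. On inputs of size $m$, such a program either has circuits of depth $O(\log m)$, or needs depth $\Omega(\log^2 m)$ and formulas of super-polynomial size. The second depth bound is tight for regular path queries and for the monadic class. We give a short, self-contained proof. All the super-polynomial lower bounds come from one reduction, which uses only that Datalog is preserved under homomorphisms. We also include a direct proof of the underlying lower bound for graph connectivity.

## 1 Introduction

The provenance polynomial of a Datalog fact records the ways in which the fact can be derived [7]. Over an absorptive semiring it always has a circuit of polynomial size [5], but it need not have a formula of polynomial size. The main result of Fan, Koutris and Roy [6, Theorems 5.3, 5.4 and 6.5] determines when it does for two classes of programs. A basic chain program has small formulas exactly when its language is finite. If the semiring is also $\otimes$-idempotent, a monadic linear connected program has small formulas exactly when it is bounded.

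Their proof uses three reductions from transitive closure, each built on a pumping lemma. It also imports the Karchmer–Wigderson lower bound [9], formula balancing [15], an automata-theoretic characterization of boundedness [4], a containment theorem for queries over semirings [10], and a parallel evaluation algorithm [14]. This raises a question:

> *Is there one elementary reason why all the hard programs in these classes are hard?*

There is. Each of them derives a fact from a long, thin database, and fails to derive it once the two ends of the database are pulled apart. We call such a database a *bridge*. Replacing each interior constant of a bridge by $n$ copies produces a layered graph, and a formula for the provenance must distinguish the paths of this graph from its cuts. The layers need not look alike, so there is no need to find a repeating pattern.

***Our Contributions.*** The dichotomies are those of [6]. What is new is their proof.

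- We prove one reduction from bridges to formula lower bounds, valid over every absorptive semiring with $\mathbf 0\ne\mathbf 1$ (Section 4).
- For chain programs, any long word of the language gives a bridge. This treats regular and context-free languages together, in one paragraph (Section 5).
- For monadic linear connected programs without constants in their rules, the beginning of a long proof tree gives a bridge (Section 6). The definitions of [6] also allow constants in rules, although the proof there does not discuss them. We cover that case by a separate shortening argument in Section 6.3.

None of the imported results above is assumed. Section 2 fixes notation, and Section 3 proves the known bounds that we need, including the connectivity bound.

One point of the statement needs care. The easy side is written as $\Theta(\log m)$ in [6], but a program such as $T(x,y)\leftarrow E(x,y)$ has constant depth. We identify these degenerate programs and prove $\Theta(\log m)$ for all other programs on the easy side.

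## 2 Preliminaries

### 2.1 Datalog

Fix a program $\Pi$ with target predicate $T$. Rule bodies are nonempty and contain the variables of the head. Constants hidden in asymptotic notation depend only on $\Pi$. The program is *linear* if each body has at most one IDB atom, and *monadic* if all IDBs are unary.

A *database* $I$ is a finite set of EDB facts. A *proof tree* of $\alpha$ over $I$ has root $\alpha$ and leaves in $I$, and each internal node forms a ground rule with its children. If such a tree exists, $I$ *derives* $\alpha$. The tree is *tight* if no fact repeats along a branch. A *minimal witness* for a target fact $\alpha$ is a database that derives $\alpha$ while none of its proper subsets does. We call $\Pi$ *degenerate* if every minimal witness for every target fact $\alpha$ uses only constants of $\alpha$ and of $\Pi$.

A *homomorphism* $h:I\to J$ is a map on constants that fixes the constants of $\Pi$ and satisfies $h(I)\subseteq J$. It sends proof trees to proof trees. Hence, if $I$ derives $\alpha$, then $J$ derives $h(\alpha)$.

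### 2.2 Provenance Polynomials

Throughout, $\mathbb S$ is a commutative semiring with $\mathbf 0\neq\mathbf 1$ that is *absorptive*: $\mathbf 1\oplus a=\mathbf 1$ for all $a$. It follows that $a\oplus(a\otimes b)=a$. The semiring is *$\otimes$-idempotent* if $a\otimes a=a$ for all $a$.

Each fact $\varphi\in I$ has a variable $x_\varphi$. The *monomial* of a proof tree is the product of the variables at its leaves. The *provenance polynomial* $p^I(\alpha)$ is the sum of the monomials of the tight proof trees of $\alpha$.

Cutting out a repetition from a branch only removes leaves. So the monomial of any proof tree is absorbed by that of a tight one, and adding it to $p^I(\alpha)$ changes nothing. By distributivity, round $j$ of naive evaluation gives $\alpha$ the sum over its proof trees of height at most $j$. The program is *bounded* over $\mathbb S$ if, for some fixed $j$, this sum equals $p^I(\alpha)$ for all $I$ and all target facts $\alpha$.

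### 2.3 Circuits and Formulas

Circuits have binary gates $\oplus,\otimes$, and their inputs are variables or $\mathbf 0,\mathbf 1$. A circuit computes a polynomial if the two define the same function over $\mathbb S$. A *formula* is a circuit that is a tree.

The *depth* of $\Pi$ is the least depth of a circuit for $p^I(\alpha)$, in the worst case over target facts $\alpha$ and databases $I$ with at most $m$ facts. The *formula size* of $\Pi$ is defined in the same way. A circuit of depth $d$ unfolds into a formula with at most $2^d$ leaves. It therefore suffices to bound depth from above and formula size from below.

Since $\mathbf 1\oplus\mathbf 1=\mathbf 1$, the set $\{\mathbf 0,\mathbf 1\}$ is a copy of the Boolean semiring. On these inputs, a circuit for $p^I(\alpha)$ is a monotone Boolean circuit that accepts a subset of $I$ exactly when that subset derives $\alpha$.

## 3 Known Bounds, with Direct Proofs

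### 3.1 Basic Bounds on Depth

**Proposition 3.1.** *A bounded program has depth $O(\log m)$, and a linear program has depth $O(\log^2 m)$. In both cases the circuits have polynomial size.*

*Proof.* There are polynomially many ground rules, so a round of naive evaluation has polynomial size and depth $O(\log m)$. This proves the first claim.

For a linear program, index a matrix $A$ by the $N=m^{O(1)}$ IDB facts and a new symbol $\bot$. Let $A[\beta,\delta]$ be the sum, over ground rules with head $\beta$ and IDB body fact $\delta$, of the product of the variables of their EDB facts. Here $\delta=\bot$ stands for a body without an IDB. Put $A[\bot,\bot]=\mathbf 1$, with $\mathbf 0$ in the rest of that row.

Then $A^j[\alpha,\bot]$ is the sum over proof trees of height at most $j$. This equals $p^I(\alpha)$ once $j\ge N$, since tight trees have height at most $N$. So $\lceil\log_2 N\rceil$ squarings suffice, each of depth $O(\log m)$. ∎

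**Proposition 3.2.** *A program that is not degenerate has depth $\Omega(\log m)$.*

*Proof.* Let $M$ be a minimal witness for $\alpha$ with a constant $c$ that occurs in neither $\alpha$ nor $\Pi$. Obtain $M_1,\dots,M_n$ by renaming $c$ to fresh constants $c_1,\dots,c_n$, and let $I$ be their union. Each $M_i$ derives $\alpha$, and no longer does when the facts containing $c_i$ are removed. So a circuit reads at least $n$ variables, while $|I|=O(n)$. ∎

### 3.2 Paths and Cuts in Layered Graphs

Fix $n$. The graph $G_k$ has layers $\{s\},V_1,\dots,V_k,\{t\}$ with $|V_i|=n$, and all edges between consecutive layers. For $\gamma\in V_1\times\dots\times V_k$, define two sets of edges:

- $\mathrm{Path}(\gamma)$ consists of the edges of the path $s,\gamma_1,\dots,\gamma_k,t$.
- $\mathrm{Cut}(\gamma)$ consists of the edges with both ends, or neither end, in $\{s,\gamma_1,\dots,\gamma_k\}$. These are the edges that remain when this vertex set is cut off.

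A monotone Boolean formula $F$ on the edges *separates* $\gamma$ if it accepts $\mathrm{Path}(\gamma)$ and rejects $\mathrm{Cut}(\gamma)$. Write $|F|$ for its number of non-constant leaves.

**Theorem 3.3** (Karchmer and Wigderson [9]; Grigni and Sipser [8]). *Let $d\ge1$, $k=2^d$ and $n=32\cdot18^d$. If $F$ separates every $\gamma$ in $G_k$, then $|F|>(3/2)^{d^2}$.*

We recast the fork argument of [8] as three inequalities about formulas. For real $\ell\geq1$, let $\sigma(k,\ell)$ be the largest fraction of the tuples $\gamma$ in $G_k$ that one formula with $|F|\le\ell$ separates.

**Lemma 3.4.**

1. $\sigma(k,1)\le 1/n$.
2. $\sigma(k,3\ell/2)\le3\,\sigma(k,\ell)$.
3. $\sigma(2k,\ell)\le 1/r+2\,\sigma(k,\ell)^2$ *for every positive integer $r$ with $8kr\le n$.*

*Proof.* (1) The formula computes a constant or a single variable, and the only edge of $\mathrm{Path}(\gamma)$ outside $\mathrm{Cut}(\gamma)$ is $\gamma_kt$.

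(2) We may assume $2\le|F|\le3\ell/2$. Descend from the root, always to the larger child, until reaching a subformula $H$ with $|F|/3<|H|\le2|F|/3$. Let $F_0,F_1$ be obtained by replacing $H$ with $0,1$. Each of $H,F_0,F_1$ has at most $\ell$ non-constant leaves.

Suppose $F$ separates $\gamma$ and $H$ does not. Then $b:=H(\mathrm{Path}(\gamma))\le H(\mathrm{Cut}(\gamma))$, so $F_b$ separates $\gamma$ by monotonicity.

(3) Let $F$ be a formula on $G_{2k}$ with $|F|\le\ell$, and put $\sigma=\sigma(k,\ell)$. Write tuples as $uw$, with halves of length $k$. Let $W_u$ be the set of all $w$ such that $F$ separates $uw$. Call $u$ *heavy* if $W_u$ has density at least $1/r$.

*Every $W_u$ has density at most $\sigma$.* Set the edges of the path $s,u_1,\dots,u_k$ to $1$, and set all edges touching other vertices of $V_1\cup\dots\cup V_k$ to $0$. What remains is a formula on a copy of $G_k$ with source $u_k$. On $\mathrm{Path}(w)$ it evaluates $F$ at $\mathrm{Path}(uw)$, and on $\mathrm{Cut}(w)$ it evaluates $F$ at a subset of $\mathrm{Cut}(uw)$. So it separates every $w\in W_u$.

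*The heavy $u$ have density at most $2\sigma$.* Draw $r$ second halves independently and uniformly, and let $Z$ consist of their vertices and $t$. Contract $Z$ into $t$ and delete the rest of $V_{k+1}\cup\dots\cup V_{2k}$. That is, set edges inside $Z$ to $1$, set edges touching deleted vertices to $0$, and replace each edge $vz$ with $v\in V_k$, $z\in Z$ by the variable $vt$. This gives a formula $F'$ on $G_k$ with $|F'|\le\ell$.

If some $w\in W_u$ lies inside $Z$, then $F'$ accepts $\mathrm{Path}(u)$, because it evaluates $F$ at a superset of $\mathrm{Path}(uw)$. If some $w'\in W_u$ avoids $Z$, then $F'$ rejects $\mathrm{Cut}(u)$, because it evaluates $F$ at a subset of $\mathrm{Cut}(uw')$.

For heavy $u$, the first condition fails with probability at most $(1-1/r)^r\le1/e$. Any fixed $w'\in W_u$ meets $Z$ with probability at most $kr/n\le1/8$. As $1/e+1/8<1/2$, some choice of $Z$ makes $F'$ separate at least half of the heavy $u$. This proves the claim.

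The fraction separated by $F$ is the average density of $W_u$. The heavy $u$ contribute at most $2\sigma\cdot\sigma$, and the others at most $1/r$. ∎

*Proof of Theorem 3.3.* Put $r=8\cdot9^d$, so that $n=8\cdot2^{d-1}r$. We show that $\sigma(2^i,(3/2)^{di})\le2/r$ for $i=0,\dots,d$. Part (1) gives the case $i=0$. For the inductive step, apply part (3) once and part (2) $d$ times:
$$\sigma\big(2^{i+1},(3/2)^{d(i+1)}\big)\le\frac1r+2\Big(3^d\cdot\frac2r\Big)^2=\frac2r .$$
Since $2/r<1$, the case $i=d$ is the theorem. ∎

## 4 Bridges for Datalog over Semirings

Let $D$ be a database in which every constant, other than those of $\Pi$, has a *level* in $\{0,\dots,k+1\}$. Define two databases:

- $D^-$ consists of the facts with no constant of level $k+1$.
- $D^+$ consists of the facts with no constant of level $0$, with each constant $c$ of level $1,\dots,k$ replaced by a fresh copy $c'$.

Their union $D^*=D^-\cup D^+$ is the *split* of $D$. The two parts share only constants of $\Pi$.

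**Definition 4.1 (Bridge).** The database $D$ is a *$k$-bridge* for a target fact $\alpha$ if:

1. levels within any one fact differ by at most one;
2. every constant of $\alpha$ has level $0$ or $k+1$;
3. $D$ derives $\alpha$, and $D^*$ does not.

**Example 4.2.** For transitive closure, the path $0\to1\to\dots\to k+1$ is a $k$-bridge for $T(0,k+1)$. Its split consists of the disjoint paths $0\to\dots\to k$ and $1'\to\dots\to k'\to k+1$.

**Theorem 4.3.** *Suppose that for every $k\geq 1$, the program $\Pi$ has a $k$-bridge with $O(k)$ facts. Then $\Pi$ has formula size $m^{\Omega(\log m)}$, and hence depth $\Omega(\log^2m)$.*

*Proof.* Let $D$ be such a $k$-bridge for $\alpha$. For a tuple $\gamma$ in $G_k$, obtain $D_\gamma$ from $D$ by renaming each constant $c$ of level $i\in\{1,\dots,k\}$ to $(c,\gamma_i)$. Let $I=\bigcup_\gamma D_\gamma$. A fact involves at most two levels, so $|I|\le n^2|D|$.

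Say that $(c,v)$ *sits at* the vertex $v$, and that the constants of levels $0$ and $k+1$ sit at $s$ and $t$, respectively. The constants of a fact $\varphi\in I$ sit either at the two ends of an edge, or at no more than one vertex. In a formula for $p^I(\alpha)$, replace $x_\varphi$ by the variable of that edge in the first case, and by $1$ in the second. We claim that the resulting Boolean formula separates every $\gamma$.

On $\mathrm{Path}(\gamma)$, the facts set to $1$ include $D_\gamma$, which derives $\alpha$. So the formula accepts.

On $\mathrm{Cut}(\gamma)$, each fact set to $1$ sits entirely inside or entirely outside $\{s,\gamma_1,\dots,\gamma_k\}$. Map $(c,v)$ to $c$ if $v$ lies on $\gamma$, and to $c'$ otherwise. Fix all other constants. The facts inside avoid $t$, so they map into $D^-$. The facts outside avoid $s$, so they map into $D^+$. This is a homomorphism to $D^*$ that fixes $\alpha$. Since $D^*$ does not derive $\alpha$, the formula rejects.

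Now take $k=2^d$ and $n=32\cdot18^d$. Then $|I|=O(648^d)$, so for every large $m$ we can have $|I|\le m$ with $d=\Omega(\log m)$. By Theorem 3.3, the formula has more than $(3/2)^{d^2}=m^{\Omega(\log m)}$ leaves. ∎

## 5 Circuit Bounds for Chain Programs

In a *basic chain program*, the rules have the form
$$P(z_0,z_j)\leftarrow Q_1(z_0,z_1)\wedge\dots\wedge Q_j(z_{j-1},z_j)$$
with distinct variables $z_0,\dots,z_j$. Reading this rule as the production $P\to Q_1\cdots Q_j$ gives a context-free grammar with start symbol $T$. Let $L$ be its language. The leaf sequences of the proof trees of $T(a,b)$ are exactly the walks from $a$ to $b$ that spell a word of $L$. Regular path queries are the case where $L$ is regular.

**Theorem 5.1.** *Let $\Pi$ be a basic chain program with language $L$, and let $\mathbb S$ be absorptive.*

- *If $L$ is finite, the formula size is polynomial. The depth is $\Theta(\log m)$, unless $\Pi$ is degenerate, in which case it is $O(1)$.*
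- *If $L$ is infinite, the formula size is $m^{\Omega(\log m)}$ and the depth is $\Omega(\log^2m)$.*
- *If $L$ is infinite and regular, the formula size is $m^{\Theta(\log m)}$ and the depth is $\Theta(\log^2m)$.*

*Proof.* Let $L$ be infinite. Given $k$, pick any word $R_0R_1\cdots R_j\in L$ with $j\ge k$, and put
$$D=\big\{R_i\big(\min(i,k+1),\ \min(i+1,k+1)\big):0\le i\le j\big\}.$$
This is a path from $0$ to $k+1$, possibly with loops at $k+1$. It has $O(k)$ facts and derives $T(0,k+1)$. Give the constant $i$ level $i$. The split has no walk from $0$ to $k+1$, so $D$ is a $k$-bridge and Theorem 4.3 applies.

For the upper bounds, note that the set of monomials of all proof trees depends only on $L$. By absorption, so does the provenance. If $L$ is finite, we may thus use the bounded program with one rule for each word. If $L$ is regular, we may use the linear program of a right-linear grammar. Now apply Proposition 3.1.

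Finally, Proposition 3.2 gives depth $\Omega(\log m)$ unless $\Pi$ is degenerate. A simple path spelling a word of $L$ is a minimal witness, so a degenerate program has only words of length one. Its provenance is a sum of $O(1)$ variables. ∎

## 6 Circuit Bounds for Monadic Linear Programs

In this section the rules have the form $P(x)\leftarrow B\wedge Q(y)$ or $P(x)\leftarrow B$. Here $B$ is a conjunction of EDB atoms, and $x,y$ are variables of $B$, possibly equal. The program is *connected* if the variables of each $B$ form a connected graph, where two variables are adjacent when they share an atom.

**Theorem 6.1.** *Let $\Pi$ be a monadic linear connected program, and let $\mathbb S$ be absorptive and $\otimes$-idempotent.*

- *If $\Pi$ is bounded over $\mathbb S$, the formula size is polynomial. The depth is $\Theta(\log m)$, unless $\Pi$ is degenerate, in which case it is $O(1)$.*
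- *Otherwise, the formula size is $m^{\Theta(\log m)}$ and the depth is $\Theta(\log^2m)$.*

### 6.1 Boundedness and Minimal Witnesses

By $\otimes$-idempotence, the monomial of a proof tree depends only on its set of leaves. This set contains a minimal witness, and every minimal witness is the leaf set of a tight tree. Hence, over $\mathbb S$,
$$p^I(\alpha)=\bigoplus_{\substack{M\subseteq I\\ M\text{ a minimal witness for }\alpha}}\ \bigotimes_{\varphi\in M}x_\varphi .$$
For a degenerate program this expression has constant size. Together with Propositions 3.1 and 3.2, this proves all of Theorem 6.1 except the lower bounds for unbounded programs. By Theorem 4.3, it remains to build bridges.

If minimal witnesses have bounded size, then their tight proof trees have bounded height, and the identity shows that $\Pi$ is bounded. So we may assume from now on that *$\Pi$ has arbitrarily large minimal witnesses*.

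**Lemma 6.2.** *For every $K$ there are a database $D$ deriving a fact $\alpha=T(a)$, and a position $\pi(c)\in\mathbb N$ for each constant $c$ of $D$ that is not in $\Pi$, such that:*

1. *$\pi(a)=0$, and positions within any one fact differ by at most one;*
2. *each position occurs in $O(1)$ facts, independently of $K$;*
3. *no database with at most $K$ facts both derives $\alpha$ and has a homomorphism to $D$ that fixes $a$.*

*Proof.* Take a minimal witness $M$ with more than $K$ facts, and a tight proof tree over $M$ of its target fact. By linearity the tree is a sequence of rule applications, or *steps*, numbered $0,1,\dots$ from the root.

Replay these steps with a fresh constant for every variable, except that the head variable of each step after the first inherits the constant in the preceding IDB body atom. This gives a proof tree of a fact $T(a)$. Let $D$ be its set of leaves. Restoring the original constants is a homomorphism $D\to M$. A database violating (3) would therefore map onto a proper subset of $M$ that derives the original target fact, which is impossible.

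Let $q$ be the number of IDB predicates, and let $f(c)$ be the step that creates $c$. If $c$ occurs in step $j$, then it is the head argument of steps $f(c)+1,\dots,j$. By tightness these heads have distinct predicates. So
$$f(c)\le j\le f(c)+q.\tag{$*$}$$
Properties (1) and (2) follow for $\pi(c)=\lfloor f(c)/q\rfloor$. ∎

### 6.2 Lower Bounds for Rules without Constants

**Proposition 6.3.** *Suppose that $\Pi$ is connected, has no constants in its rules, and has arbitrarily large minimal witnesses. Then for every $k$ it has a $k$-bridge with $O(k)$ facts.*

*Proof.* Take $D$ from Lemma 6.2. Merge all constants of position greater than $k$ into one constant of level $k+1$, and give every other constant its position as its level. The resulting database $E$ derives $\alpha$, and it has $O(k)$ facts whatever $K$ is. Since $E^-\subseteq D$, property (3) shows that $E^-$ does not derive $\alpha$ when $K$ is large enough.

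Suppose $\alpha$ had a proof tree over $E^-\cup E^+$. The two parts share no constant, and $a$ does not occur in $E^+$. By connectivity, if the head argument of a step belongs to $E^-$, then so do all constants of that step, including the next head argument. Thus all leaves lie in $E^-$, a contradiction. So $E$ is a $k$-bridge. ∎

This completes the proof of Theorem 6.1 for rules without constants.

### 6.3 Lower Bounds for Rules with Constants

A constant of $\Pi$ belongs to both parts of the split, so a derivation can pass from one part to the other. In this case we fold the database of Lemma 6.2 and then shorten it. The argument does not use connectivity.

**Proposition 6.4.** *Suppose that the rules of $\Pi$ have the form given at the start of Section 6, possibly with constants in $B$, and that $\Pi$ has arbitrarily large minimal witnesses. Then for every $k$ it has a $k$-bridge with $O(k)$ facts.*

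*Proof.* **Folding.** Take $D$ from Lemma 6.2. Let the level of $c$ be the distance from $\pi(c)$ to the nearest multiple of $2k+2$. Divide $D^*$ into connected *pieces*, where two facts are adjacent if they share a constant that is not in $\Pi$. The positions in a piece form an interval that misses level $0$ or misses level $k+1$. So each piece has $O(k)$ facts.

Keep one piece from each class under isomorphisms that fix $a$ and the constants of $\Pi$. The union $J$ of these pieces has size bounded in terms of $k$ alone. There are homomorphisms $D^*\to J\to D$ that fix $a$. For large $K$, property (3) shows that $J$ does not derive $\alpha$, so neither does $D^*$. Thus $D$ is a $k$-bridge.

**Shortening.** Cut the proof tree that defines $D$ just before each step $j\equiv q \pmod{(2k+2)q}$. This gives segments of $O(k)$ steps. Call the head argument $e$ of such a step a *joint*. By $(*)$ it has level $0$, and by tightness the joints are distinct from each other and from $a$. The steps before and after the cut share only $e$ and constants of $\Pi$. Since $e$ has level $0$, the same holds for the splits $X_e$ and $Y_e$ of their leaf sets, and $D^*=X_e\cup Y_e$.

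*Color* $D^*$ as follows: for each IDB $P$ and each constant $c$, add $P(c)$ if $D^*$ derives it, and a new fact $\bar P(c)$ otherwise. The sets $X_e,Y_e$ inherit the colors of their constants. A *violation* is the body of a rule with head $P(x)$, conjoined with $\bar P(x)$. No violation has a match in the colored $D^*$. Conversely, suppose that each constant of a database carries $P$ or $\bar P$ for every $P$, and that no violation has a match. Then every derivable IDB fact is among the colors, by induction on its proof tree.

The *type* of a joint $e$ records two things:

- the head predicate of its step;
- the pairs $(C,g)$ where $C$ is a set of atoms of a violation, and $g$ is a partial map from its variables to $e$ and the constants of $\Pi$ that extends to a match of $C$ in $Y_e$.

With $e$ written as a placeholder, there are $O(1)$ types.

Suppose a joint $e$ and a later joint $\tilde e$ have the same type. Delete the segments between them and rename $\tilde e$ to $e$. The head predicates agree, so we still have a proof tree of $\alpha$. The split of its leaf set, with the inherited colors, is $X_e\cup Y_{\tilde e}$ after the renaming.

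If a violation had a match there, the atoms matched in $Y_{\tilde e}$ could be matched in $Y_e$ instead, with the same values on all variables sent to $e$ or to constants of $\Pi$. These include all variables shared with the remaining atoms. We would get a match in the colored $D^*$, which is impossible. As $\alpha$ is not among the colors, the new split does not derive it.

We have obtained a $k$-bridge with fewer segments, and its remaining joints separate it as before. Repeating this leaves $O(1)$ segments, and hence $O(k)$ facts. ∎

This completes the proof of Theorem 6.1. It also shows that connectivity can be dropped from the theorem, provided the variables $x,y$ of each rule occur in its EDB atoms.

## 7 Related Work

***Provenance for Datalog.*** Semiring provenance is due to Green, Karvounarakis and Tannen [7], and polynomial-size circuits for absorptive semirings to Deutch et al. [5]. The dichotomies, and the treatment of provenance through tight proof trees, come from [6]. The constructions in Proposition 3.1 are standard. Both appear in [6], where repeated squaring is applied to transitive closure.

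***Monotone Lower Bounds.*** Neither Theorem 3.3 nor the idea of its proof is new. Part (3) of Lemma 3.4 is the amplification step for the fork game of Grigni and Sipser [8]; see also [11]. Part (2) is the splitting step in the balancing theorems of Spira [13] and Wegener [15]. Using them together bounds formula size directly, without passing through communication protocols.

***Boundedness and Homomorphisms.*** The link between boundedness and minimal models is classical [1]. Cosmadakis et al. [4] characterize unboundedness of monadic linear connected programs through prefixes of expansions, which is also the idea behind Proposition 6.3. The shortening in Proposition 6.4 is a finite-state argument of the usual Myhill–Nerode kind. Artale et al. [3] extend the automata of [4] to prove logspace hardness for temporal programs.

The closest precedent for Theorem 4.3 is Rossman's reduction from colored subgraph isomorphism to homomorphism-closed properties [12], which blows up a minimal core. The split also resembles the edge dissociation of Amarilli and Ceylan [2]. A bridge need not be minimal or a core, because the reduction has to be correct only on paths and cuts.

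## 8 Conclusion

The hard side of each dichotomy in [6] has the same cause: the program has bridges of every length and of linear size. We have not revisited the other results of that paper, such as its bounds on circuit size or its upper bound under the polynomial fringe property.

Theorem 4.3 applies beyond chain and monadic programs. It would be interesting to know which other unbounded programs have small bridges, since every such program needs depth $\Omega(\log^2m)$.
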